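\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Limit Theorem for\\ Adjusted Empirical Likelihood in Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Piyadi Gamage, Ning and Gupta (2016a) applied adjusted empirical likelihood to Whittle's estimating equations and stated that the ratio statistic is asymptotically chi-square. In this paper we give a short, self-contained proof that uses no Lagrange multiplier, no parameter estimator and no moment beyond the fourth. One argument covers short and long memory. The original statement needs some smoothness of the spectral density, and it can fail when the fourth cumulant of the noise is not zero. We find the limit for every value of this cumulant, and so determine exactly when it is chi-square. The profile statistic for \textsc{arma} models is treated in the same way.
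\end{abstract}

\section{Introduction}
\noindent Empirical likelihood (EL), due to Owen (1988, 1990), gives confidence regions calibrated by a chi-square law although no family of distributions is specified. Monti (1997) carried it over to stationary series by weighting the terms of Whittle's (1953) score, one for each Fourier frequency. Nordman and Lahiri (2006) developed a theory for general spectral estimating equations, and Yau (2012) studied Monti's statistic under long memory. Chen et al.\ (2008) introduced the adjusted empirical likelihood (AEL), in which one extra point keeps the statistic finite. Piyadi Gamage, Ning and Gupta (2016a), hereafter PNG, made this adjustment to Monti's statistic. Their main result is that the adjusted statistic has a $\chi^2_k$ limit, where $k$ is the number of parameters. A companion paper (2016b) deals with long memory.

The argument of PNG bounds a Lagrange multiplier and expands the statistic about an estimator. However, it treats the periodogram ordinates as independent, which in general they are not. The closest rigorous result we know is Theorem 1 of Nordman and Lahiri (2006), for the unadjusted statistic. It requires eight moments and, for Monti's form of the statistic, assumes a convex hull condition. These authors also noticed the role of the fourth cumulant and a factor of two in the profile statistic, both of which reappear below. Another route would combine the general EL theorem of Hjort et al.\ (2009), the central limit theorem of Giraitis and Koul (2013), and a law of large numbers for squared ordinates. The first of these again assumes the convex hull condition. The second rests on covariance estimates for Fourier transforms at all pairs of frequencies.

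In this paper we prove the result directly, in two moves. First, one explicit set of weights traps the statistic near a quadratic form. Second, we compare the series with the white noise obtained by keeping only the phase of its filter. The Fourier transforms of this noise are exactly orthonormal, so the error can be bounded one frequency at a time, by a single Fej\'er average of the spectral density. The only limit theorems quoted are Lyapunov's and the one for $m$-dependent sequences. Read literally, the statement of PNG is false, as two examples will show. We keep their assumptions on the process, state the regularity required of the model, and obtain the exact limit.

Several ingredients are known. The weights are those of Owen's (1991) Euclidean likelihood, and the matching lower bound is weak duality, as in the dual approach of Hjort et al.\ (2009). Namkoong (2026) also combines explicit weights with a dual bound. Comparison with a white noise periodogram goes back to Bartlett (1955), and the reduction to autocovariances follows Hannan (1973) and Brockwell and Davis (1991, Section 10.8). The variance bound (A.2) is standard and is used by Giraitis and Koul (2013). Treating ordinates two at a time, as in Lemma 4, follows Freedman and Lane (1980). Our contribution is the choice of reference noise, the resulting remainder bound (Lemma 2), and the short proof that these make possible.

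Section 2 gives the inequality for the AEL, and Section 3 describes the model. The main theorem is stated in Section 4 and its \textsc{arma} version in Section 5. Section 6 is a brief discussion. The two theorems are proved in Appendices A and B, and Appendix C checks the smoothness condition.

\section{Adjusted Empirical Likelihood for M-Estimators}
\noindent For $x_1,\dots,x_N\in\mathbb R^k$, the EL ratio statistic is
$$W(x_1,\dots,x_N)=-2\ln\sup\Big\{\prod_j Np_j:\ p_j\ge0,\ \sum_jp_j=1,\ \sum_jp_jx_j=0\Big\},$$
with $W=\infty$ if no weights are feasible. It does not change when all the $x_j$ are multiplied by a nonzero constant. Given estimating functions $\psi_1,\dots,\psi_n$ and $a_n>0$, the AEL statistic is
\begin{equation}\label{ael}
W^*=W(\psi_1,\dots,\psi_n,\psi_{n+1}),\qquad \psi_{n+1}=-\frac{a_n}{n}\sum_{j=1}^n\psi_j .
\end{equation}
It is always finite, since weights proportional to $(a_n/n,\dots,a_n/n,1)$ are feasible. PNG take $a_n=\max(1,\frac12\ln n)$. We allow any $a_n=o_p(n)$.

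\begin{lemma}
Let $S=\sum x_j$, and suppose that $V=\sum x_jx_j'$ is nonsingular. Put $Q=S'V^{-1}S$ and $u_j=S'V^{-1}x_j$. If $\delta=\max|u_j|<1$, then
$$|W-Q|\le\frac{\delta}{1-\delta}\,Q .$$
\end{lemma}

\begin{proof}
The definitions give $\sum u_j=\sum u_j^2=Q$ and $\sum(1-u_j)x_j=0$. Hence the weights $(1-u_j)/(N-Q)$ are positive and feasible. On the other hand, all feasible weights satisfy $\sum p_j(1+u_j)=1$, so $\prod Np_j(1+u_j)\le1$ by the inequality of arithmetic and geometric means. These two facts, with $N\ln(1-Q/N)\le-Q$, give
$$2\sum\ln(1+u_j)\ \le\ W\ \le\ -2\sum\ln(1-u_j)-2Q .$$
For $|u|\le\delta$ we have $|2\ln(1+u)-2u+u^2|\le u^2\delta/(1-\delta)$. So both ends are within $Q\delta/(1-\delta)$ of $Q$.
\end{proof}

Now suppose that a triangular array of random vectors satisfies
\begin{equation}\label{three}
\sum x_j\dto X,\qquad \sum x_jx_j'\pto V_0,\qquad \max\|x_j\|\pto0,
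\end{equation}
with $V_0$ nonrandom and positive definite. Then $\delta\pto0$, and Lemma 1 yields
\begin{equation}\label{wlim}
W\dto X'V_0^{-1}X .
\end{equation}
Call an array $y_j$ \emph{negligible} if $\sum y_j\pto0$ and $\sum\|y_j\|^2\pto0$. By the Cauchy--Schwarz inequality, adding a negligible array preserves \eqref{three}. The adjustment is of this kind: append a zero term, and add to it $-(a_n/n)\sum x_j=o_p(1)$. Thus \eqref{wlim} holds for $W^*$ whenever \eqref{three} holds for $x_j=n^{-1/2}\psi_j$, $j\le n$. The same is true for any other choice of $\psi_{n+1}$ that is $o_p(n^{1/2})$, such as a trimmed mean multiplied by $-\frac12\ln n$.

\section{Whittle Likelihood Based on the Periodogram}
\noindent As in PNG, we observe $Z_1,\dots,Z_T$ from a linear process
\begin{equation}\label{proc}
Z_t=\sigma\sum_{s\ge0}\gamma_s\eps_{t-s},\qquad \gamma_0=1,\quad \sum_s\gamma_s^2<\infty,\quad\sigma>0 .
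\end{equation}
The $\eps_t$ are independent and identically distributed, with mean $0$, variance $1$ and finite fourth cumulant $\kappa=E\eps_t^4-3$. The spectral density is $g=\sigma^2|\Gamma|^2/(2\pi)$, where $\Gamma(\omega)=\sum\gamma_se^{-is\omega}$. It belongs to a family $g(\omega,\beta)$ with $\beta\in\mathbb R^k$. Throughout, $\beta$ is the true value and
$$h(\omega)=\partial\ln g(\omega,\beta)/\partial\beta .$$
Let $\omega_j=2\pi j/T$ and $n=\lfloor(T-1)/2\rfloor$, so that $\omega_1,\dots,\omega_n$ are the Fourier frequencies in $(0,\pi)$. Write $g_j=g(\omega_j)$, assumed positive and finite, and $h_j=h(\omega_j)$. The periodogram and the terms of Whittle's score are
$$I_j=\frac1{2\pi T}\Big|\sum_{t=1}^TZ_te^{-it\omega_j}\Big|^2,\qquad \psi_j=\Big(\frac{I_j}{g_j}-1\Big)h_j .$$
Subtracting the sample mean from the data would not change $I_j$.

We write $\av f=\pi^{-1}\int_0^\pi f$. The Fej\'er kernel $F_T(x)=(2\pi T)^{-1}|\sum_{t=1}^Te^{itx}|^2$ is a probability density on $[-\pi,\pi]$, and we put
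$$\eta_j=\int_{-\pi}^{\pi}F_T(x)\,\Big|\frac{g(\omega_j+x)}{g_j}-1\Big|\,dx .$$
Two regularity conditions are imposed. Both concern only the spectral model.
\begin{itemize}
\item[(C1)] On $(0,\pi)$, $h$ is continuous almost everywhere and $\|h(\omega)\|\le C\omega^{-\alpha}$ for some $0\le\alpha<1/2$. The matrix $\Sigma=\av{hh'}$ is nonsingular.
\item[(C2)] $\sum_{j=1}^n\|h_j\|\,\eta_j=o(n^{1/2})$.
\end{itemize}
Condition (C1) gives the score a finite, nonsingular variance. Condition (C2) controls the bias of the periodogram, and it holds for the usual models.

\begin{proposition}
Under (C1), each of the following implies (C2).
\begin{itemize}
\item[(i)] $g$ is positive and $\sup_\omega|g(\omega+x)-g(\omega)|=o(|x|^{1/2})$ as $x\to0$. This holds if $\sum s^{1/2}|\gamma_s|<\infty$ and $\Gamma$ has no zero, and so for causal invertible \textsc{arma} models.
\item[(ii)] $g(\omega)=|1-e^{i\omega}|^{-\nu}g_0(\omega)$ with $|\nu|<1$ and $g_0$ positive and Lipschitz, and $\max_j\|h_j\|=O(\ln T)$. This covers stationary invertible \textsc{arfima} models.
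\end{itemize}
\end{proposition}

\noindent Appendix C contains the verification.

\section{Adjusted Empirical Likelihood for Time Series Models}
\noindent Let $W^*(\beta)$ be the statistic \eqref{ael} formed from the Whittle terms $\psi_j$. Put $\mu=\av h$ and $\rho=\mu'\Sigma^{-1}\mu$.

\begin{theorem}
Assume \eqref{proc}, (C1), (C2) and $a_n=o_p(n)$. Then, as $T\to\infty$,
$$W^*(\beta)\dto\chi^2_{k-1}+\Big(1+\frac{\kappa\rho}2\Big)\chi^2_1 ,$$
with independent terms on the right. In particular,
$$W^*(\beta)\dto\chi^2_k\quad\text{if and only if}\quad\kappa=0\ \text{ or }\ \mu=0 .$$
The same holds for the unadjusted statistic.
\end{theorem}

\noindent Appendix A contains the proof. The limit asserted by PNG therefore holds for Gaussian noise. It also holds for arbitrary noise when $\mu=0$, as is the case for the coefficients of a causal invertible \textsc{arma} model with known $\sigma^2$. The next two examples show that neither the condition on $\kappa$ and $\mu$ nor the smoothness condition can be dropped.

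\begin{example}
Let $Z_t=\sigma\eps_t$ and $\beta=\sigma^2$. Then $\eta_j=0$ and $\rho=1$, so the limit is $(1+\kappa/2)\chi_1^2$. For standardized $\chi^2_5$ noise this is $2.2\,\chi_1^2$, and a nominal 90\% region has limiting coverage about 73\%.
\end{example}

\begin{example}
Let the noise be Gaussian, let $\beta=\sigma^2$ have true value $1$, and let
$$\Gamma(\omega)=1+\sum_{m\ge1}T_m^{-1/2}e^{-iT_m\omega},\qquad T_m=2^{3^m}.$$
Then (C1) holds, $g$ is positive and H\"older of order $1/2$, and $\sum s^r|\gamma_s|<\infty$ for every $r<1/2$. Nevertheless $W^*(\beta)\dto(X-\sqrt2)^2$ along $T=T_m$, where $X\sim N(0,1)$; see Appendix C. So Proposition 1(i) is sharp.
\end{example}

\section{Confidence Regions for the Parameters of \textsc{arma} Models}
\noindent Let $\phi(B)Z_t=\sigma\theta(B)\eps_t$, where $B$ is the backward shift. The polynomials $\phi(z)=1-\sum_{l\le p}\phi_lz^l$ and $\theta(z)=1-\sum_{l\le q}\theta_lz^l$ are assumed to have no zeros in $|z|\le1$. Let $\beta_{(1)}$ collect their $p+q$ coefficients, and put
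$$g^1=g/\sigma^2,\qquad f=\partial\ln g^1/\partial\beta_{(1)},\qquad\Sigma_1=\av{ff'}.$$
We make the usual identifiability assumption that $\Sigma_1$ is nonsingular. Profiling out $\sigma^2$ leads to the estimating functions
$$\tilde\psi_j=\frac{I_j}{g^1_j}\,(f_j-\bar f),$$
where $\bar f$ is the average of the $f_j$ over the frequencies in use. Let $W^*(\beta_{(1)})$ be the statistic \eqref{ael} formed from them.

\begin{theorem}
Let $E\eps_t^4<\infty$ and $a_n=o_p(n)$. If all the frequencies $\omega_1,\dots,\omega_{T-1}$ are used, then $W^*(\beta_{(1)})\dto\chi^2_{p+q}$. If only those in $(0,\pi)$ are used, then $2W^*(\beta_{(1)})\dto\chi^2_{p+q}$.
\end{theorem}

\noindent Appendix B contains the proof. The first statement is the limit asserted by PNG, and it does not need the Gaussian noise that they assume for this model. PNG list $T-1$ frequencies but do not define $n$; their companion paper takes $n=(T-1)/2$. The choice matters, because using every frequency counts each ordinate twice and asymptotically doubles the statistic.

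\section{Discussion}
\noindent We have derived the limit of the AEL statistic from a finite-sample inequality and three lemmas on the periodogram. Feasibility of the weights comes out of the proof and need not be assumed. The filter enters only through square summability and the spectral density, which is why short and long memory need no separate treatment. We have not considered rates of convergence, or the misspecified models and general estimating equations studied by Nordman and Lahiri (2006).

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\noindent\textit{Proof of Theorem 1.}

\medskip\noindent Sums over $j$ run from $1$ to $n$ unless shown otherwise, and $C$ denotes constants that do not depend on $T$ or $j$. For complex $y$, $\Var y=E|y-Ey|^2$.

A \emph{linear form} is a variable $y=\sum_{s\in\mathbb Z}y_s\eps_s$ with square-summable complex coefficients. Multiplying out gives
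\begin{equation}\label{four}
E|y|^4=2(E|y|^2)^2+|Ey^2|^2+\kappa\sum_s|y_s|^4\le C(E|y|^2)^2 ,
\end{equation}
so linear forms converge in $L^4$. The variables $\eps_s\eps_t$ $(s<t)$ and $\eps_s^2-1$ are orthogonal. Hence a finite sum of products of two linear forms, written as $\sum A_{st}\eps_s\eps_t$, satisfies
\begin{equation}\label{hs}
\Var\sum_{s,t}A_{st}\eps_s\eps_t\le C\|A\|^2,\qquad\|A\|^2=\sum_{s,t}|A_{st}|^2 .
\end{equation}
If $w$ is continuous almost everywhere and $|w(\omega)|\le C\omega^{-2\alpha}$, then
\begin{equation}\label{riem}
n^{-1}\sum_jw(\omega_j)\to\av w ,
\end{equation}
by dominated convergence for the step functions equal to $w(\omega_j)$ on $(\omega_{j-1},\omega_j]$. Also, (C1) gives $\max\|h_j\|=o(n^{1/2})$.

\medskip\noindent\textbf{The reference noise.} For $\varphi(\lambda)=\sum\varphi_se^{is\lambda}$ in $L^2$, let $J(\varphi)=\sum\varphi_s\eps_s$. The map $J$ is an isometry for the measure $d\lambda/(2\pi)$. Write $\sigma\Gamma=(2\pi g)^{1/2}b$ with $|b|=1$, taking $b=1$ where $\Gamma=0$. Then $b(\lambda)=\sum_{s\in\mathbb Z}b_se^{-is\lambda}$ has real coefficients, and
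$$Z_t=J\big(e^{it\lambda}(2\pi g)^{1/2}b\big),\qquad \zeta_t:=\sum_sb_s\eps_{t-s}=J(e^{it\lambda}b).$$
Since $|b|=1$, the $\zeta_t$ are orthonormal. With $\Delta_j(\lambda)=T^{-1/2}\sum_{t=1}^Te^{it(\lambda-\omega_j)}$, put
$$d_j=T^{-1/2}\sum_{t=1}^T\zeta_te^{-it\omega_j}=J(\Delta_jb),\qquad D_j=J\big(\Delta_jb\,(g/g_j)^{1/2}\big).$$
Then $|D_j|^2=I_j/g_j$. For $1\le j,l\le n$, the forms $d_j=\sum_sd_{js}\eps_s$ satisfy
\begin{equation}\label{orth}
Ed_j\bar d_l=1_{\{j=l\}},\qquad Ed_jd_l=0,\qquad |d_{js}|\le\frac1{2\pi}\int|\Delta_j|\le\frac{C\ln T}{T^{1/2}} .
\end{equation}
For any linear forms $y_j=\sum_ty_{jt}\eps_t$, the matrix $A_{st}=\sum_j\bar d_{js}y_{jt}$ has $\|A\|^2=\sum_{j,t}|y_{jt}|^2$, because the $d_j$ are orthonormal. So \eqref{hs} gives the key bound
\begin{equation}\label{key}
\Var\sum_j\bar d_jy_j\le C\sum_jE|y_j|^2 .
\end{equation}
Finally, let
$$r_j=D_j-d_j,\qquad R_j=|D_j|^2-|d_j|^2=2\re(\bar d_jr_j)+|r_j|^2 .$$
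Since $|\Delta_j(\lambda)|^2=2\pi F_T(\lambda-\omega_j)$ and $(\sqrt z-1)^2\le|z-1|$ for $z\ge0$, the isometry gives
\begin{equation}\label{eta}
v_j:=E|r_j|^2=\int F_T(x)\bigg\{\sqrt{\frac{g(\omega_j+x)}{g_j}}-1\bigg\}^2dx\le\eta_j,\qquad|ER_j|\le\eta_j .
\end{equation}

\begin{lemma}
If $\sum\|h_j\|v_j=o(n^{1/2})$, then $\sum h_j(R_j-ER_j)=o_p(n^{1/2})$ and $\sum\|h_j\|^2R_j^2=o_p(n)$.
\end{lemma}

\begin{proof}
We may take $h$ to be scalar. Then
$$\sum h_j^2(v_j+v_j^2)\le\max|h_j|\sum|h_j|v_j+\Big(\sum|h_j|v_j\Big)^2=o(n).$$
By \eqref{key} with $y_j=h_jr_j$,
$$E\Big|\sum h_j(R_j-ER_j)\Big|\le C\Big(\sum h_j^2v_j\Big)^{1/2}+2\sum|h_j|v_j=o(n^{1/2}).$$
By \eqref{four} and the Cauchy--Schwarz inequality, $ER_j^2\le C(v_j+v_j^2)$. This gives the second claim.
\end{proof}

\begin{lemma}
$n^{-1/2}\sum h_j(|d_j|^2-1)\dto N\big(0,\ \Sigma+\frac\kappa2\mu\mu'\big)$.
\end{lemma}

\begin{proof}
By the Cram\'er--Wold device we may take $h$ to be scalar. Call the left side $L_T(h)$; it has mean zero. For a cosine polynomial $\tau$, \eqref{key} and \eqref{riem} give
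$$\limsup E\{L_T(h)-L_T(\tau)\}^2\le C\av{(h-\tau)^2}.$$
Cosine polynomials are dense in $L^2(0,\pi)$, and the proposed variance $\av{h^2}+\frac\kappa2\av h^2$ is continuous on that space. So it suffices to treat $\tau=\sum_{m=0}^M\tau_m\cos m\omega$.

By orthogonality of the exponentials, $\sum_{j=0}^{T-1}|d_j|^2\cos m\omega_j$ is the sum of $\zeta_t\zeta_s$ over $1\le s,t\le T$ with $t-s\equiv m\pmod T$. The terms $j$ and $T-j$ are equal, and those with $j=0$ or $T/2$ are $O_p(1)$. Hence
\begin{equation}\label{auto}
2n^{1/2}L_T(\tau)=\sum_{t=1}^T\sum_{m=0}^M\tau_m\big(\zeta_t\zeta_{t-m}-1_{\{m=0\}}\big)+O_p(1).
\end{equation}

Next we replace $\zeta$ by $\eps$. The matrix $U=(b_{t-s})$ is orthogonal on $\ell^2(\mathbb Z)$ and commutes with the shift $B$. Let $P$ be the projection on the coordinates $1,\dots,T$. Then $\sum_{t=1}^T(\zeta_t\zeta_{t-m}-\eps_t\eps_{t-m})$ has mean zero and matrix $U'(PU-UP)B^m$. By \eqref{hs}, its variance is at most a constant times
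$$\|PU-UP\|^2=2\sum_s\min(|s|,T)\,b_s^2=o(T).$$
So the replacement changes \eqref{auto} by $o_p(T^{1/2})$.

The summands indexed by $t$ are now strictly stationary, $M$-dependent, centered and uncorrelated, with variance $v=(\kappa+2)\tau_0^2+\sum_{m\ge1}\tau_m^2$. For such a sequence, $T^{-1/2}$ times the sum tends in law to $N(0,v)$ (Brockwell and Davis, 1991, Theorem 6.4.2). Since $4n\sim2T$, the limit of $L_T(\tau)$ is normal with variance $v/2=\av{\tau^2}+\frac\kappa2\av\tau^2$.
\end{proof}

\begin{lemma}
Let $c\in\{0,1\}$ and $x_j=n^{-1/2}(|d_j|^2-c)h_j$. Then $\sum x_jx_j'\pto(2-c)\Sigma$ and $\max\|x_j\|\pto0$.
\end{lemma}

\begin{proof}
Put $G_j=(|d_j|^2-c)^2$ and $G=(Y-c)^2$, where $Y$ is standard exponential. By \eqref{four} and \eqref{orth}, $E|d_j|^4\to2$ uniformly in $j$. Hence $EG_j\to2-c=EG$ uniformly.

Take any sequence of pairs $j\ne l$. By \eqref{orth}, the real and imaginary parts of $d_j$ and $d_l$ are uncorrelated with variance $1/2$, and $\sum_s(|d_{js}|^4+|d_{ls}|^4)\to0$. Lyapunov's theorem shows that they tend in law to four independent $N(0,1/2)$ variables. So $(G_j,G_l)$ tends in law to two independent copies of $G$. Fix $M$, and put $G_j^-=\min(G_j,M)$ and $G_j^+=G_j-G_j^-$. As the sequence of pairs was arbitrary, we have, uniformly in $j\ne l$,
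$$\Cov(G_j^-,G_l^-)\to0,\qquad EG_j^+=EG_j-EG_j^-\to E(G-M)_+ .$$

Let $w_j$ be a fixed entry of $h_jh_j'/n$. Then $\sum|w_j|\le C$ and $\max|w_j|\to0$, so $\Var\sum w_jG_j^-\to0$. Moreover,
\begin{align*}
E\Big|\sum w_j(G_j-EG_j)\Big|&\le\Big(\Var\sum w_jG_j^-\Big)^{1/2}+2\sum|w_j|EG_j^+,\\
E\max|w_j|G_j&\le M\max|w_j|+\sum|w_j|EG_j^+ .
\end{align*}
Both right sides have upper limit at most $CE(G-M)_+$. Let $M\to\infty$ and use \eqref{riem}.
\end{proof}

\noindent\textbf{Conclusion.} We have
$$n^{-1/2}\psi_j=n^{-1/2}(|d_j|^2-1)h_j+n^{-1/2}R_jh_j .$$
By Lemmas 3 and 4, the first array on the right satisfies \eqref{three} with $V_0=\Sigma$ and $X\sim N(0,\Sigma+\frac\kappa2\mu\mu')$. By (C2), \eqref{eta} and Lemma 2, the second is negligible. Section 2 now shows that both the adjusted and the unadjusted statistic tend in law to $\|\Sigma^{-1/2}X\|^2$. The covariance matrix of $\Sigma^{-1/2}X$ has eigenvalues $1,\dots,1,1+\kappa\rho/2$, which gives the stated limit. Its mean is $k+\kappa\rho/2$, so it is $\chi^2_k$ exactly when $\kappa\rho=0$. \qed

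\section*{Appendix B}
\noindent\textit{Proof of Theorem 2.}

\medskip\noindent The coordinates of $f$ are $2\re\{z^l/\phi(z)\}$ and $-2\re\{z^l/\theta(z)\}$, with $z=e^{-i\omega}$ and $l\ge1$. They are smooth and have no constant Fourier term. Hence $\av f=0$, $\sum f_j=O(1)$ and $\bar f=O(1/n)$. This bound is all we use about $\bar f$, so averaging over $n+1$ frequencies, as PNG do, makes no difference.

Appendix A and Proposition 1 never use the fact that $h$ is a derivative, so they apply with $f$ in its place. Write
$$\sigma^{-2}n^{-1/2}\tilde\psi_j=n^{-1/2}|d_j|^2f_j+n^{-1/2}R_jf_j-n^{-1/2}|D_j|^2\bar f .$$
By Lemma 3, and Lemma 4 with $c=0$, the first array satisfies \eqref{three} with $X\sim N(0,\Sigma_1)$ and $V_0=2\Sigma_1$. The second is negligible, as before. So is the third, because $E|D_j|^2\le C$ and the sum of its norms is therefore $O_p(n^{-1/2})$. For the frequencies in $(0,\pi)$, the limit \eqref{wlim} is thus $\frac12X'\Sigma_1^{-1}X$.

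With all $T-1$ frequencies, each term occurs twice, apart from a possible $O_p(1)$ term at $\omega=\pi$, which is negligible after scaling. Then \eqref{three} holds with $2X$ and $4\Sigma_1$, and the limit is $X'\Sigma_1^{-1}X\sim\chi^2_{p+q}$. \qed

\section*{Appendix C}
\noindent\textit{Proof of Proposition 1.}

\medskip\noindent From $F_T(x)\le C\min\{T,1/(Tx^2)\}$ we get
$$\int F_T(x)|x|^{1/2}dx\le CT^{-1/2},\qquad\int F_T(x)|x|\,dx\le CT^{-1}\ln T .$$

(i) For every $\epsilon>0$ we have $|g(\omega+x)/g(\omega)-1|\le\epsilon|x|^{1/2}+C_\epsilon|x|$. Hence $\max\eta_j=o(T^{-1/2})$, while $\sum\|h_j\|=O(n)$. If $\sum s^{1/2}|\gamma_s|<\infty$, dominated convergence gives
$$|\Gamma(\omega+x)-\Gamma(\omega)|\le\sum_s|\gamma_s|\min(2,s|x|)=o(|x|^{1/2}).$$

(ii) The estimate is of the type found in Robinson (1995). Let $\omega=\omega_j$. For $|x|\le\omega/2$ we have $|g(\omega+x)/g(\omega)-1|\le C|x|/\omega$, so this range contributes at most $C\ln T/(T\omega)$ to $\eta_j$. For $|x|>\omega/2$, let $\lambda\in[-\pi,\pi]$ equal $\omega+x$ modulo $2\pi$. Then $|\lambda|+\omega\le5|x|$, so this range contributes at most
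$$\frac CT\int_{-\pi}^\pi\frac{1+|\lambda/\omega|^{-\nu}}{(|\lambda|+\omega)^2}\,d\lambda\le\frac{C}{T\omega}\int_0^\infty\frac{1+y^{-\nu}}{(1+y)^2}\,dy\le\frac{C}{T\omega}.$$
Thus $\eta_j\le C\ln T/j$, and $\sum\|h_j\|\eta_j=O(\ln^3T)$. \qed

\bigskip\noindent\textit{Details of Example 2.}

\medskip\noindent Here $h=1$ and $|\Gamma-1|<1/2$. Since the $T_m$ grow at least geometrically,
$$|\Gamma(\omega+x)-\Gamma(\omega)|\le\sum_mT_m^{-1/2}\min(2,T_m|x|)\le C|x|^{1/2}.$$
So $v_j\le CT^{-1}\ln T$, and Lemma 2 applies.

Let $T=T_m$, and let $\Pi$ be the part of $\Gamma$ of degree at most $T_{m-1}=T^{1/3}$. Uniformly in $\omega$,
$$|\Gamma|^2=|\Pi|^2+2T^{-1/2}\re\big(\bar\Pi e^{-iT\omega}\big)+O(T^{-1}).$$
Convolution with $F_T$ multiplies the $s$th Fourier coefficient by $(1-|s|/T)_+$. Up to $O(T^{-2/3})$, it therefore preserves the first term and removes the second. Since $e^{-iT\omega_j}=1$, we obtain, uniformly in $j$,
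$$ER_j=-2T^{-1/2}\re\{1/\Gamma(\omega_j)\}+o(T^{-1/2}).$$
The series $1/\Gamma=\sum_{l\ge0}(1-\Gamma)^l$ has constant Fourier term $1$, so $n^{-1/2}\sum ER_j\to-\sqrt2$. By Lemmas 2--4, the array $n^{-1/2}\psi_j$ satisfies \eqref{three} with $V_0=1$ and limit $N(-\sqrt2,1)$. The claim follows from \eqref{wlim}. \qed

\end{document}
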